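# The Stationary Distribution of Finite Learning Rate SGD at Singular Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic loss, the fluctuation of stochastic gradient descent (SGD) is known exactly at every stable learning rate. The minimizers of a neural network can instead form a singular set on which the Hessian changes rank, and there the quadratic formulas diverge. We prove that the one-dimensional quadratic solution nevertheless determines the entire stationary distribution near such a set. The result covers every stable linear first-order method, including momentum, Nesterov's method and quasi-hyperbolic momentum. It allows arbitrary analytic singularities and Gaussian noise that mixes a white part with a minibatch-shaped part. The learning rate stays fixed, and the total variation error vanishes with the noise. Up to a small Gaussian fluctuation, each method samples a Gibbs posterior with an explicit Hessian-dependent prior. We apply this to the selection of minima, Bayesian inference and the approximation error.

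## 1 Introduction

With a constant learning rate, SGD settles into a distribution. This distribution decides both the training error and which minimizers are found. Liu, Ziyin and Ueda (2021) computed its covariance without the continuous-time approximation and showed that the correction can be arbitrarily large. Their solution needs a quadratic loss with a full-rank Hessian, so it cannot say how SGD spreads over a set of equally good solutions.

A better local expansion does not remove this difficulty. Minimizers can cross and pinch, the distribution is then far from Gaussian, and its parts communicate through narrow bottlenecks. Discrete-time SGD also violates detailed balance, so small errors in a Boltzmann-type ansatz might accumulate over the long time needed to cross them.

We show that they do not. Our contributions are:

- We find the weak-noise stationary distribution, in closed form, near any isolated compact connected set of minimizers of an analytic loss. The learning rate may take any fixed stable value.
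- One formula covers all stable linear first-order methods. Its only input is the variance of the method on $L(w)=kw^2/2$.
- We show that time averages reach this distribution after a number of steps polynomial in the inverse noise level.

Section 2 gives the background and Section 3 discusses related works. Section 4 states the main theorem and Section 5 applies it. Proofs are in the appendix.

## 2 Background

Let $w\in\mathbb R^D$, $g=\nabla L$ and $K=\nabla^2L$. A *linear first-order method* has a state $z=(x,v)\in\mathbb R^D\times(\mathbb R^D)^{r-1}$ and the update

$$z_{t+1}=F_0z_t-\mathbf b\,(\nabla L(w_t)+\eta_t),\qquad w_t=\mathbf c^{\rm T}z_t, \tag{1}$$

where $\eta_t$ is the gradient noise. The $r\times r$ matrix $F_0=\mathrm{diag}(1,F_v)$ and the vectors $\mathbf b,\mathbf c\in\mathbb R^r$ act blockwise. We require that $F_v$ has spectral radius below one, that $\mathbf b_1=\gamma>0$ and that $\mathbf c_1=1$. To exclude redundant states, we require that $\mathbf b,F_0\mathbf b,\dots,F_0^{r-1}\mathbf b$ span $\mathbb R^r$.

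SGD with learning rate $\lambda$ has $r=1$ and $\gamma=\lambda$. With momentum $\mu$, the buffer is $v$, and $x=w-\frac{\lambda\mu}{1-\mu}v$. For quasi-hyperbolic momentum (QHM; Ma and Yarats, 2019), $x=w-\frac{\lambda\mu\nu}{1-\mu}v$. Nesterov's method is QHM with $\nu=\mu$.

Run (1) on $L(w)=kw^2/2$ with noise variance $\sigma^2\psi(k)$, where $\psi(0)=1$. Define the temperature $T$ and the functions $h,\beta$ by

$$T=\frac{\gamma\sigma^2}{2},\qquad \mathrm{Var}(w)=\frac Tk\,h(k),\qquad \beta(k)=\frac{h(k)-1}{k}. \tag{2}$$

Thus $h$ is the ratio of the exact stationary variance to that of the Gibbs distribution $e^{-L/T}$. Both $h$ and $\beta$ extend smoothly through $k=0$ (Lemma 2).

**Table 1.** Input to the main theorem. For QHM, $d=\mu(1-\nu)$ and $q=1+\mu-2\mu\nu$.

| Method | $\gamma$ | $h(k)/\psi(k)$ |
|---|---|---|
| SGD | $\lambda$ | $\left(1-\frac{\lambda k}{2}\right)^{-1}$ |
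| Momentum | $\frac{\lambda}{1-\mu}$ | $\left(1-\frac{\lambda k}{2(1+\mu)}\right)^{-1}$ |
| QHM | $\lambda$ | $\left(1+\frac{dq\lambda k}{1-\mu^2}\right)\left(1+\frac{d\lambda k}{1-\mu}\right)^{-1}\left(1-\frac{q\lambda k}{2(1+\mu)}\right)^{-1}$ |

## 3 Related Works

**Finite Learning Rate.** Mandt et al. (2017) analyzed the quadratic case in continuous time, and Gitman et al. (2019) and Liu et al. (2021) did so in discrete time. Beyond quadratics, Dieuleveut et al. (2020) and Zhang et al. (2026) describe the stationary law as the learning rate vanishes, at nondegenerate and at flat minima respectively. In the same limit, Azizian et al. (2024) find the weights of critical components on the exponential scale. That scale does not resolve the distribution within a component.

**Manifolds of Minima.** Li et al. (2022) and Shalova et al. (2024) derive limiting dynamics on a smooth manifold of minimizers with nondegenerate normal Hessian. Damian et al. (2021) identify $-\log\det(I-\lambda K/2)$ as the regularizer of label-noise SGD. Their regularizer reappears here in the prior of SGD.

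**Singular Minima.** Watanabe (2009) describes Gibbs measures at singular minima. Larsson (2026) and Wang and Zhu (2026) study the Langevin diffusion there, whose invariant measure is known in advance. Hitchcock and Hoogland (2025) raise the lack of local sampling guarantees for discrete algorithms as an open problem. We treat singular minima and a fixed learning rate together, where the invariant measure itself has to be found.

## 4 Theory of Discrete-Time SGD at Singular Minima

### 4.1 Setting

We fix the method and the loss and let $\sigma\to0$.

**(A1)** The set $Z\subset\mathbb R^D$ is compact and connected. In a neighborhood of $Z$, the loss is $C^4$ and piecewise analytic, vanishes on $Z$, and is positive elsewhere.

**(A2)** With $k^*=\max_Z\|K\|$, the matrix $F(k)=F_0-k\mathbf b\mathbf c^{\rm T}$ has spectral radius below one for $0<k\le k^*$.

**(A3)** Near $Z$, the noise is conditionally $\mathcal N(0,\sigma^2M(w_t))$, where $M$ is $C^2$ and $M=\psi(K)+O(\sqrt L)$. Here $\psi$ is smooth and positive near $[0,k^*]$, with $\psi(0)=1$. Away from $Z$, any Markov rule is allowed.

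Piecewise analytic means that, locally, the signs of finitely many analytic functions decide which of finitely many analytic functions $L$ equals. This permits a wall such as $(|w|^2-R^2)_+^5$, which makes an unbounded set of minimizers compact. Local minima are covered by subtracting a constant.

Assumption (A3) includes the noise $\sigma^2I+aK$ of Liu et al. (2021). It also includes white noise plus Gaussian noise with the exact minibatch covariance of a realizable regression model on finitely many inputs. Indeed, if the labels have variance $s_y^2$, the per-sample gradient covariance is $s_y^2K+O(\sqrt L)$. In both cases $\psi(k)=1+\kappa k$, where the ratio $\kappa$ of the two noise strengths is held fixed.

### 4.2 The Stationary Distribution

On a small fixed neighborhood of $Z$, define a prior and its Gibbs posterior by

$$\omega(w)=\exp\Big\{-\frac12\sum_{i=1}^D\int_0^{k_i(w)}\beta(k)\,dk\Big\},\qquad \pi_T(w)\propto\omega(w)\,e^{-L(w)/T}, \tag{3}$$

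where $k_i(w)$ are the eigenvalues of $K(w)$. On the same neighborhood, with $g$ and $K$ evaluated at $w$, let

$$p_T(w)\propto\frac{\omega(w)}{\sqrt{\det h(K)}}\exp\Big\{-\frac1T\Big[L(w)-\frac12\,g^{\rm T}\beta(K)h(K)^{-1}g\Big]\Big\}. \tag{4}$$

**Theorem 1** (Stationary distribution at a singular minimum). *Assume (A1)–(A3). There are neighborhoods $U'\subset U$ of $Z\times\{0\}$ and constants $c,C>0$ such that, for all small $T$,*

$$\|\mathrm{Law}(w)-p_T\|_{\rm TV}\le T^{1/40}$$

*in each of the following cases:*

1. *The state has law $\Pi(\,\cdot\mid U)$, where $\Pi$ is any stationary distribution of (1) with $\Pi(U)>0$.*
2. *The method starts anywhere in $U'$, and $w=w_t$ with $t$ uniform on $\{0,\dots,N-1\}$, where $T^{-C}\le N\le e^{c/T}$.*

*In both cases $w$ can be coupled with $\theta\sim\pi_T$ so that $|w-\theta|\le\sqrt T\log(1/T)$ with probability at least $1-T^{1/40}$.*

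**Remark.** Equation (4) contains all orders in the learning rate. For a positive definite quadratic loss it reduces to the Gaussian with covariance $TK^{-1}h(K)$. We have not optimized the exponent $1/40$.

**Remark.** The first case is proved without a mixing time. We split $\pi_T$ into boundedly many cells with good isoperimetry, and show that the flux error of the ansatz across any set is small relative to the flow across that same set. A narrow bottleneck then carries a proportionally small error.

### 4.3 SGD with Momentum

Substituting Table 1 into (3) and (4) gives the following.

**Corollary 1.** *Let $\psi(k)=1+\kappa k$ and $\tilde\lambda=\lambda/(1+\mu)$, with $\tilde\lambda k^*<2$. For SGD with momentum $\mu\in[0,1)$,*

$$\omega=\det\big(I-\tfrac{\tilde\lambda}{2}K\big)^{\frac12+\kappa/\tilde\lambda},$$

$$p_T\propto\frac{\det(I-\tilde\lambda K/2)^{1+\kappa/\tilde\lambda}}{\det(I+\kappa K)^{1/2}}\exp\Big\{-\frac1T\Big[L-\frac{2\kappa+\tilde\lambda}{4}\,g^{\rm T}(I+\kappa K)^{-1}g\Big]\Big\}.$$

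For plain SGD with white noise, the effective loss is therefore $L-\frac\lambda4|\nabla L|^2-T\log\det(I-\lambda K/2)$. The last term is constant on a quadratic loss. On a set of minimizers it changes the probabilities by factors of order one.

## 5 Applications

### 5.1 Selection of Minima

**Corollary 2.** *Let $\langle\cdot\rangle_T$ be the Gibbs average near $Z$. In either case of Theorem 1, every bounded continuous $f$ satisfies*

$$\mathbb Ef(w)=\langle f\omega\rangle_T/\langle\omega\rangle_T+o(1).$$

This follows from the coupling. Since $\omega$ is bounded above and below, the hyperparameters cannot move the limiting mass off the points on which the Gibbs measure concentrates. They only set the odds among these points.

For example, let $k(\cdot)$ be positive and analytic, and take

$$L=\tfrac12(w_1^2+w_2^2-1)^2\big((w_1-1)^2+w_2^2-1\big)^2+\tfrac12k(w_2)w_3^2 .$$

Here $Z$ consists of two circles. Their two crossing points have logarithmically more Gibbs mass than the rest of $Z$, so they receive all the limiting mass. SGD with white noise weights them in proportion to $(1/k_\pm-\lambda/2)^{1/2}$, where $k_\pm=k(\pm\sqrt3/2)$.

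### 5.2 Flat or Sharp Minima

By Corollary 1, the prior of momentum SGD decreases in each eigenvalue when $\kappa\ge0$. This makes precise the suggestion of Liu et al. (2021) that discreteness favors flat minima. Other methods can do the opposite. For Nesterov's method with white noise, Table 1 gives

$$\beta(0)=\frac{\lambda\,(1+\mu-2\mu^2-4\mu^3)}{2(1+\mu)},$$

which is negative for $\mu\ge0.61$. For such $\mu$ and small enough $\lambda k^*$, the prior increases in each eigenvalue. Relative to the Gibbs measure, Nesterov's method then favors *sharp* minima.

### 5.3 Bayesian Inference

If $h\equiv1$, then $p_T$ is the Gibbs measure. Hence a method that has the Gibbs variance on all one-dimensional quadratics is an asymptotically exact local sampler for every loss in our class. For momentum SGD, this happens when the total noise has the profile $\psi(k)=1-\tilde\lambda k/2$. Neither a small learning rate nor a Metropolis correction is needed.

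### 5.4 Approximation Error

**Corollary 3.** *In either case of Theorem 1,*

$$\mathbb E L(w)=\mathbb E_{\pi_T}L+\frac T2\,\mathbb E_{\pi_T}\mathrm{Tr}\,[h(K)-I]+o(T).$$

At a nondegenerate minimum the first term is asymptotic to $TD/2$, which recovers the formula of Liu et al. (2021) for commuting noise. For analytic $L$, the number $D/2$ is replaced by the learning coefficient of $Z$ (Watanabe, 2009).

## 6 Concluding Remark

The exact quadratic theory fixes both the local fluctuation and the weights of the minimizers, however singular they are. Our result is asymptotic in the noise, with constants that depend on the loss and the dimension. It needs Gaussian noise with a white component and a covariance that is a function of the Hessian on $Z$. It does not compare different components or cover minimizers beyond the stability threshold.

## Appendix A: Proofs

### A.1 Conventions

Constants $c,C>0$ are independent of $T$ and may change from line to line. Put

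$$\Lambda=\log(1/T),\qquad n=\lceil T^{-1/16}\rceil .$$

A quantity is *negligible* if it is $O(T^p)$ for every $p$. We write $m(f)=\int f\,dm$. Functions of $k$ are applied to $K$ spectrally. Let $\mathbf e$ be the first basis vector of $\mathbb R^r$. For a matrix $X$, let $S[X]_i=\sum_{j,l}\partial_{ijl}L\,X_{jl}$, so that $\nabla\log\omega=-\frac12S[\beta(K)]$.

We alter $L$ and $M$ away from $Z$ so that they and the derivatives we use are bounded, and $M\succeq cI$. Let $P$ be the resulting transition kernel. Lemma 3 will show that the alteration is harmless.

Since $L\ge0$, Taylor's formula gives $|g|^2\le CL$ near $Z$. Expanding $L(x+d)+L(x-d)\ge0$ with $|d|=L(x)^{1/4}$ gives $K\succeq-C\sqrt L\,I$.

We use two published results.

**(R)** (Hironaka, 1964; Watanabe, 2009, Chapter 2.) Given finitely many nonzero analytic functions near a point of $\mathbb R^D$, there is a proper analytic map from a $D$-dimensional manifold onto a neighborhood of that point which is an isomorphism off their zero sets. In suitable local coordinates, each pulled-back function and the Jacobian determinant is a monomial times a nonvanishing function.

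**(C)** (Kannan et al., 1995; Bobkov, 1999.) A log-concave probability measure $m$ with second moment at most $s^2$ satisfies $\inf_a m(|f-a|)\le Cs\,m(|\nabla f|)$ for Lipschitz $f$.

### A.2 Cells

**Lemma 1.** *On a suitable, arbitrarily small neighborhood of $Z$, we have $L\le C|g|$, and $\pi_T$ lies within constant factors of a sum of boundedly many measures $\pi_j$ with the following properties.*

*(a) Each $\pi_j$ has mass at least $T^C$. After normalization, it is a $C$-Lipschitz image of a log-concave law with second moment at most $C\Lambda^2$.*

*(b) For $f\ge0$, $\pi_j(Lf)\le CT\pi_j(f+|\nabla f|)$.*

*(c) The cells form a connected graph in which adjacent cells both give mass at least $T^C$ to some ball $B(\theta_0,\sqrt T)$ with $\theta_0\in Z$.*

*Proof.* Apply (R) to the functions defining $L$, and cut the charts centered above $Z$ into orthants. By properness and compactness, finitely many Lipschitz maps $\phi_j:[0,b_j]^D\to\mathbb R^D$ with $\phi_j(0)\in Z$ cover a neighborhood of $Z$. Each is injective on the open cube, with Jacobian comparable to a monomial $q^{\mathsf h}$. After absorbing the nonvanishing factor into one coordinate, $L\circ\phi_j$ is either zero or $q^{\mathsf k}$ with $\mathsf k_1\ge1$. In the latter case, $q_1\partial_1(L\circ\phi_j)=\mathsf k_1L\circ\phi_j$, which gives $L\le C|g|$.

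Let $\pi_j$ be the image of $q^{\mathsf h}e^{-L\circ\phi_j/T}dq$, divided by the normalizing constant of $\pi_T$. Comparability follows by changing variables. If $\theta_0\in Z$ lies in the image of $\phi_j$, then $L\le CT$ on $B(\theta_0,\sqrt T)$, so this ball has $\pi_j$-mass at least $T^C$. This gives the mass bound, and also (c) because $Z$ is connected.

In the coordinates $s_i=-\log q_i$, the density is $\exp(-(\mathsf h+\mathbf 1)\cdot s-e^{-\mathsf k\cdot s}/T)$ on an orthant, without the last term if $L\circ\phi_j=0$. It is log-concave, is bounded by $Ce^{-c|s|}$, and has mass at least $T^C$. This proves (a).

For (b), integrate $\partial_1[q_1q^{\mathsf h}(fe^{-L/T})\circ\phi_j]$ over the cube. The result is a nonnegative boundary term. ∎

Changing the neighborhood changes $\pi_T$ by $O(e^{-c/T})$. Integration by parts with a cutoff gives

$$\pi_T(g\cdot V)=T\pi_T(\mathrm{div}\,V+V\cdot\nabla\log\omega)+O(e^{-c/T}\|V\|_{C^1}). \tag{5}$$

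### A.3 The Quadratic Model

Let $\Sigma(k)$ solve $\Sigma=F\Sigma F^{\rm T}+\frac2\gamma\psi\,\mathbf b\mathbf b^{\rm T}$, so that $h=k\,\mathbf c^{\rm T}\Sigma\mathbf c$. Let $J=\mathrm{diag}(k,1,\dots,1)$.

**Lemma 2.** *The following hold uniformly on a neighborhood of $[0,k^*]$.*

*(a) There are smooth $\Omega_0,Q$ with $\Sigma=\mathbf e\mathbf e^{\rm T}/k+\Omega_0$ and $\Sigma^{-1}=k\mathbf e\mathbf e^{\rm T}+JQJ$. In particular, $\beta=\mathbf c^{\rm T}\Omega_0\mathbf c$. For $k>0$,*

$$(F^r)^{\rm T}\Sigma^{-1}F^r\preceq\Sigma^{-1}-cJ^2 .$$

*(b) Call a smooth vector function $\mathbf a(k)$ admissible if*

$$\Omega_{\mathbf a}:=\Omega_0-\mathbf e\mathbf a^{\rm T}-\mathbf a\mathbf e^{\rm T}-k\mathbf a\mathbf a^{\rm T}\succ0 .$$

*There is an admissible $\mathbf a_0$. The functions $\mathbf a_{l+1}=F\mathbf a_l-\mathbf b$ for $l<r$, and the segment from $\mathbf a_0$ to $\mathbf a_r$, are admissible.*

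*(c) Let $k\ge0$, $t\ge r$ and $|p_0|\le C$. There are controls $e_l$ such that $p_{l+1}=Fp_l+\mathbf be_l$ satisfies $p_t=0$, $|p_l|\le C$ and $\sum e_l^2\le C/t$. If the first entry of $p_0$ is $O(k)$, one can achieve $\sum e_l^2\le C/t^2$.*

*Proof.* (a) Near $k=0$, the matrix $F$ has a simple eigenvalue $\zeta=1-\gamma k+O(k^2)$ with spectral projection $\mathbf e\mathbf e^{\rm T}+O(k)$. Its other eigenvalues stay strictly inside the unit disk. Thus the map $X\mapsto X-FXF^{\rm T}$ has exactly one small eigenvalue, $1-\zeta^2$. Inverting it shows that $k\Sigma$ is smooth and equals $\mathbf e\mathbf e^{\rm T}$ at zero.

The vectors $F^l\mathbf b$, $l<r$, have the same span as the vectors $F_0^l\mathbf b$. Hence $\Sigma-F^r\Sigma(F^r)^{\rm T}\succeq cI$, and $\Sigma\succeq cI$ for $k>0$. The $v$-block of $\Omega_0(0)$ is therefore positive definite, and $J\Sigma=\mathbf e\mathbf e^{\rm T}+J\Omega_0$ is invertible also at zero. The first row of its inverse is $\mathbf e^{\rm T}+O(k)$. So $Q=J^{-1}[(J\Sigma)^{-1}-\mathbf e\mathbf e^{\rm T}]$ is smooth, and $\Sigma^{-2}\succeq cJ^2$.

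For $k>0$ and small $c$, we have $F^r(\Sigma+cI)(F^r)^{\rm T}\preceq\Sigma$. This gives

$$(F^r)^{\rm T}\Sigma^{-1}F^r\preceq(\Sigma+cI)^{-1}\preceq\Sigma^{-1}-c'\Sigma^{-2}.$$

(b) With $\mathbf p=\mathbf e+k\mathbf a$, the definition reads $\Sigma=\mathbf p\mathbf p^{\rm T}/k+\Omega_{\mathbf a}$. Take $\mathbf a_0=-B(1+Bk)^{-1}\mathbf e$. As $B\to\infty$, the matrix $\Omega_{\mathbf a_0}$ increases to $\Sigma$ for $k>0$. At zero it equals $\Omega_0(0)+2B\mathbf e\mathbf e^{\rm T}$. By compactness, one $B$ works on all of $[0,k^*]$.

Next, $\Omega_{\mathbf a_{l+1}}=F\Omega_{\mathbf a_l}F^{\rm T}+\frac2\gamma\psi\,\mathbf b\mathbf b^{\rm T}$ is positive definite because $[F,\mathbf b]$ has rank $r$. The segment is admissible because $\Omega_{\mathbf a}$ is concave in $\mathbf a$ for $k\ge0$. Positivity extends to a neighborhood by continuity.

(c) The powers of $F$ are uniformly bounded, and any state can be steered to zero in $r$ steps with controls proportional to its size. Split $p_0$ into $\lfloor t/r\rfloor$ equal parts and remove one part in each block of $r$ steps. If the first entry is $O(k)$, the spectral decomposition gives $|F^lp_0|\le Cke^{-ckl}+Ce^{-cl}\le C/(1+l)$. In that case, wait and use only the last block. ∎

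Part (c) is a quantitative form of null controllability with vanishing energy (Priola and Zabczyk, 2003).

### A.4 Energy

Define

$$y(z)=(g(x),v),\qquad E(z)=L(x)+\tfrac12y^{\rm T}Q(K(x))y .$$

For admissible $\mathbf a$, with $g,K$ evaluated at $x$, put

$$\Psi(d)=L(x)+g\cdot d+\tfrac12d^{\rm T}Kd+\tfrac12\big|(-d,v)-\mathbf a(K)(g+Kd)\big|^2_{\Omega_{\mathbf a}(K)^{-1}} .$$

Its Hessian has eigenvalues $k+\mathbf p^{\rm T}\Omega_{\mathbf a}^{-1}\mathbf p\ge c$, and

$$\min_d\Psi(d)=E(z),\qquad (k+\mathbf p^{\rm T}\Omega_{\mathbf a}^{-1}\mathbf p)\det\Omega_{\mathbf a}=k\det\Sigma . \tag{6}$$

In an eigendirection with $k\ne0$, translate so that $x=g/k$. Then (6) consists of the Woodbury and determinant identities for $\Sigma=\Omega_{\mathbf a}+\mathbf p\mathbf p^{\rm T}/k$. The case $k=0$ follows by continuity.

At the minimizer, $|d|\le C|y|$. The first three terms of $\Psi$ equal $L(x+d)+O(|y|^3)$, which is at least $c|g+Kd|^2-C|y|^3$. Together with the last term, this gives $E\ge c|y|^2$ for small $y$. Hence $E$ is comparable to $L(x)+|v|^2$ near $Z\times\{0\}$.

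Let $U$ be the local sublevel set $\{E<E_0\}$ for a small fixed $E_0$. Let $R$ be the kernel $P^r$, killed on landing outside $U$.

**Lemma 3.** *From any $z\in U$, with probability at least $1-e^{-c_0/T}$, the next $r$ steps avoid the altered region and end in $U$. For every small fixed $\vartheta>0$,*

$$Re^{\vartheta E/T}\le Ce^{\vartheta E/T},\qquad R(z,z')\le T^{-C}e^{-\vartheta[E(z')+c|y(z')|^2-E(z)]/T}. \tag{7}$$

*Proof.* Let $\eta$ collect the $r$ noise vectors. Up to $O((|y_0|+|\eta|)^3)$, the increment $E(z_r)-E(z_0)$ is the same quadratic form in $(y_0,\eta)$ as in the quadratic model with Hessian $K(x_0)$. At $\eta=0$, this form is at most $-c|y_0|^2$, by Lemma 2(a) and continuity in $k$. Also $|y_r|\le C(|y_0|+|\eta|)$. Thus, for small $\eta$,

$$E(z_r)+c|y_r|^2\le E(z_0)-c|y_0|^2+C|\eta|^2. \tag{8}$$

By Lemma 1, $E\le C|y|$. So (8) keeps $z_r$ in $U$ whenever $|\eta|$ is below a small constant. This proves the first claim.

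After enlarging $C$, (8) holds for all $\eta$ with $z_0,z_r\in U$. The $r$ noisy gradients determine $z_r$ through an invertible affine map, so $R(z,z')\le T^{-C}e^{-c|\eta|^2/T}$ for the unique connecting noise $\eta$. This bound, (8) and Gaussian integrability give (7). ∎

Put $G(t)=\{z\in U:|y|\le t\sqrt T\}$ and $G=G(n\Lambda^3)$. On $G(t)$, Lemma 1 gives $L(x)\le Ct\sqrt T$.

### A.5 The Approximate Stationary Law

Draw $\theta\sim\pi_T$ and a standard Gaussian $\xi$. With $g,K$ now evaluated at $\theta$, set

$$z^{\mathbf a}=\mathbf e\theta+\mathbf a(K)g+\sqrt T\,\Omega_{\mathbf a}(K)^{1/2}\xi .$$

Our ansatz $\rho$ is the law of $z^{\mathbf a_0}$. Replacing $\pi_T$ by $\pi_j$ defines cells $\rho_j$, whose sum is comparable to $\rho$.

For $\tau\in[0,1]$, run (1) from $z^{\mathbf a_0}$ with $\nabla L(w)$ and $M(w)$ replaced by

$$g+K(w-\theta)+\tau\varrho(w),\qquad M_\tau=(1-\tau)\psi(K)+\tau M(w),$$

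where $\varrho(w)=\nabla L(w)-g-K(w-\theta)$. Write $z^\tau$ for the state after $r$ steps. Then $z^1\sim\rho P^r$, while $z^0$ has the law of $z^{\mathbf a_r}$. The segment from $\mathbf a_0$ to $\mathbf a_r$, followed by $\tau\in[0,1]$, therefore interpolates from $\rho$ to $\rho P^r$.

Let $\varepsilon=|g(\theta)|+\sqrt T(1+|\xi|)$, where $\xi$ now collects all the standard Gaussians used. For any small fixed $c$, the event $\varepsilon>c$ has probability at most $e^{-c'/T}$.

**Lemma 4.** *Let $z\in G$ and $t=1+|y|/\sqrt T$. Every interpolating law has density*

$$A_T(x)\,e^{-E(z)/T}\Big[1+O\big((t\sqrt T+\sqrt{L(x)})\,t^2\big)\Big]$$

*at $z$, with the same factor $A_T(x)\in[T^C,T^{-C}]$. Conditionally on $z$, the $p$-th moment of $\varepsilon$ is at most $C_p(t\sqrt T)^p$.*

*Proof.* For $z^{\mathbf a}$, write the density as an integral over $\theta=x+d$. If $|d|\ge c$, then either $L(\theta)$ or the Gaussian exponent is bounded below. This region contributes $O(e^{-c'/T})$, which can be ignored because $E=o(1)$ on $G$.

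Elsewhere the exponent is $-[\Psi(d)+O((|d|+|y|)^3)]/T$. The prefactor is its value at $d=0$ times $1+O(|d|)$. The form $\Psi$ is uniformly convex, its minimizer is $O(|y|)$, and $t^3\sqrt T\to0$. Gaussian integration and (6) give the claim, with $A_T$ proportional to $\omega(x)\prod_i[k_i\det\Sigma(k_i)]^{-1/2}$. They also give the conditional tail bound

$$\Pr(\varepsilon>a\sqrt T\mid z)\le e^{Ct^2-ca^2}. \tag{9}$$

The same holds for $z^0$, since the additional Gaussian directions are independent of $z^0$ given $\theta$.

For $z^\tau$, regard $\eta_l+\tau\varrho(w_l)$ as the noise of the linear recursion. Here $\varrho=O(\varepsilon^2)$ and $M_\tau-\psi(K)=O(\varepsilon+\sqrt{L(x)})$. On $\varepsilon\le c$, the likelihood ratio against $\tau=0$ is therefore $\exp O((\varepsilon+\sqrt{L(x)})\varepsilon^2/T)$. For small $c$, integrating it against (9) proves both claims on this event.

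The event $\varepsilon>c$ contributes only $O(e^{-c'/T})$ to the density and the weighted moments. Indeed, given $\theta$ and the starting point, the endpoint has density at most $T^{-C}e^{-c|\eta|^2/T}$, as in Lemma 3. ∎

The next lemma is where the prior $\omega$ is determined.

**Lemma 5.** *Let $f\in C^2$ be supported in $G(2\Lambda)$, and let $\delta_0=\Lambda^C(\sqrt T+\sup_{\mathrm{supp}f}\sqrt{L(x)})$. Then*

$$|\rho(P^rf-f)|\le\delta_0T\rho(|\nabla f|+|\nabla^2f|)+CT\rho(|K(x)\nabla_xf|+|\nabla_vf|)+e^{-c/T}\|f\|_{C^2}.$$

*Proof.* Call a *remainder* any expectation of $O((\varepsilon+\sqrt L)\varepsilon^2)(|\nabla f|+|\nabla^2f|)$ along the interpolation. By Lemma 4, remainders obey the stated bound. The event $\varepsilon>c$ and the error in (5) go into the last term.

*First segment.* Put $\dot{\mathbf a}=\mathbf a_r-\mathbf a_0$. The derivative of $\mathbb Ef(z^{\mathbf a})$ along the segment is

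$$\mathbb E[\nabla f\cdot\dot{\mathbf a}g]+\tfrac T2\mathbb E[\dot\Omega:\nabla^2f],\qquad \dot\Omega=-\dot{\mathbf a}\mathbf p^{\rm T}-\mathbf p\dot{\mathbf a}^{\rm T}.$$

Apply (5) to the first term. Since $\partial_\theta z^{\mathbf a}=\mathbf p(K)+O(\varepsilon)$, the second derivatives cancel up to a remainder. What is left is $T\mathbb E[\nabla f\cdot j_1(\theta)]$, where

$$j_1=\mathrm{div}\,\dot{\mathbf a}(K)+\dot{\mathbf a}(K)\nabla\log\omega .$$

*Second segment.* Let $Y_l=F^{r-1-l}+O(\varepsilon)$ be the Jacobian of the steps after step $l$. Then

$$\partial_\tau z^\tau=-\sum_{l<r}Y_l\mathbf b\big[\varrho(w_l)+\sigma(\partial_\tau M_\tau^{1/2})(w_l)\,\xi_l\big].$$

The matrix $(\partial_\tau M_\tau^{1/2})(w_l)$ is $O(\varepsilon+\sqrt L)$ and does not depend on $\xi_l$. Gaussian integration by parts in $\xi_l$ turns its contribution into a remainder.

Put $\hat a_l=\mathbf c^{\rm T}\mathbf a_l$, and let $d_l$ be the value of $w_l-\theta$ at $\tau=0$. Given $\theta$, it is Gaussian with mean $\hat a_lg$ and covariance $T\mathbf c^{\rm T}\Omega_{\mathbf a_l}\mathbf c$. Moreover,

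$$\varrho(w_l)=\tfrac12S[d_ld_l^{\rm T}]+O((\varepsilon+\sqrt L)\varepsilon^2).$$

Integrate one factor $d_l$ by parts, using (5) for its mean and the Gaussian formula for the rest. Every term is a remainder unless the derivative hits the other factor $d_l$. Since $\partial_\theta d_l=\hat a_lK+O(\varepsilon)$, we are left with $T\mathbb E[\nabla f\cdot j_2(\theta)]$, where

$$j_2=-\tfrac12\sum_{l<r}F^{r-1-l}\mathbf b\;S[K\hat a_l^2+\mathbf c^{\rm T}\Omega_{\mathbf a_l}\mathbf c].$$

*Cancellation.* The fields $j_1,j_2$ are Lipschitz and $|\theta-x|\le C\varepsilon$. By Lemma 4, we may evaluate them at $x$ and replace each interpolating law by $\rho$. The total is $T\rho(\nabla f\cdot(j_1+j_2))$.

Write $\equiv$ for equality up to $K$ times a bounded vector. We have

$$\mathbf e^{\rm T}(\mathbf a_{l+1}-\mathbf a_l)=-\gamma(1+k\hat a_l),\qquad \mathbf e^{\rm T}F^i\mathbf b=\gamma+O(k),\qquad \mathrm{div}(K\hat a_l)\equiv S[\hat a_l].$$

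The $x$-block of $j_1+j_2$ is therefore

$$\equiv-\gamma\sum_{l<r}\Big(\nabla\log\omega+\tfrac12S[2\hat a_l+K\hat a_l^2+\mathbf c^{\rm T}\Omega_{\mathbf a_l}\mathbf c]\Big).$$

The matrix in brackets is $\mathbf c^{\rm T}\Omega_0\mathbf c=\beta(K)$, so each summand vanishes. Only $K\nabla_xf$ and $\nabla_vf$ remain. ∎

### A.6 Smoothing

**Lemma 6.** *Let $z\in G(2\Lambda)$. The chain from $z$ stays in $G$ for $rn$ steps with probability at least $1-e^{-\Lambda^3}$. For a Borel set $A$ and $1\le i\le n$, put $\varphi=P^{ri}1_A$ and $\chi_A=|\varphi-1_A|$. Then, at $z$,*

$$\sqrt T|\nabla\varphi|\le\Lambda^Ci^{-1/2}\chi_A+e^{-\Lambda^3},$$

$$T|\nabla^2\varphi|+\sqrt T\big(|K\nabla_x\varphi|+|\nabla_v\varphi|\big)\le\Lambda^Ci^{-1}\chi_A+e^{-\Lambda^3}.$$

*Proof.* Let $K_+$ be the positive part of $K(x)$, so that $\|K-K_+\|\le\Lambda T^{1/4}$. Except with probability $e^{-c\Lambda^4}$, all standardized noises satisfy $|\xi_l|\le\Lambda^2$. The difference $\Delta_l=z_l-z$ then obeys

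$$\Delta_{l+1}=F(K_+)\Delta_l+O\big(\sqrt T\Lambda^2+\Lambda T^{1/4}|\Delta_l|+|\Delta_l|^2\big).$$

Induction gives $|\Delta_l|\le Cl\sqrt T\Lambda^2$ for $l\le rn$. This proves the first claim.

For a direction $p_0$, take $p_l,e_l$ from Lemma 2(c) with $t=ri$, in each eigendirection of $K_+$. Shift the starting point by $a\sqrt Tp_0$ and the $l$-th noisy gradient by $a\sqrt T(K_+\mathbf c^{\rm T}p_l-e_l)$. This deterministic translation moves $z_l$ by $a\sqrt Tp_l$ and leaves the endpoint fixed.

Let $H(a)=-\frac12\sum_l(|\xi_l|^2+\log\det M(w_l))$ be the log-density of the shifted path, up to a constant. With primes denoting derivatives at $a=0$,

$$\sqrt T\,\partial_{p_0}\varphi=\mathbb E[(1_A(z_t)-1_A(z))H'],\qquad T\partial^2_{p_0}\varphi=\mathbb E[(1_A(z_t)-1_A(z))(H'^2+H'')].$$

We could subtract the constant $1_A(z)$ because $\mathbb EH'=\mathbb E(H'^2+H'')=0$. On the event above,

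$$\xi_l'=-(\sqrt T/\sigma)M(w_0)^{-1/2}e_l+O(\Lambda^CT^{1/4}),\qquad \xi_l''=O(\Lambda^2\sqrt T).$$

Thus $H'$ is within $1/n$ of a centered Gaussian with variance $O(\sum|e_l|^2)$, and $|H''|\le C\sum|e_l|^2+1/n$. Truncate this Gaussian at $\Lambda^2$ standard deviations. The moments of $H'$ and $H''$ are at most $T^{-C}$, so by Cauchy–Schwarz the discarded events contribute at most $e^{-c\Lambda^4}$.

Finally, $\mathbb E|1_A(z_t)-1_A(z)|=\chi_A(z)$. The first bound of Lemma 2(c) handles $\nabla\varphi$ and $\nabla^2\varphi$. The second handles $K_+\nabla_x\varphi$ and $\nabla_v\varphi$, and $\|K-K_+\|\le1/n$. ∎

### A.7 Level Sets

We now smooth an indicator with the Markov kernel, as in Ledoux's (1994) proof of Buser's inequality. The later sweep through level sets resembles arguments for electrical flows on expanders (Kelner and Maymounkov, 2011).

Let $0\le s\le C\Lambda/\sqrt T$. Consider a finite measure $\varpi$ on $U$ with

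$$\varpi(z)\le T^{-C}e^{-s-\vartheta(E/T-s)-c|y|^2/T},\qquad \varpi\le(1+\epsilon)\varpi R+\iota, \tag{10}$$

where $\iota$ is a positive measure, and $\epsilon$ and $e^s\iota(U)$ are negligible. Write $\lesssim$ for an inequality that holds up to an additive error of $e^{-s}$ times a negligible quantity. Define

$$u=d\varpi/d\rho,\qquad A_\alpha=\{z\in G:u>\alpha\},$$

$$W=\{z\in U:|y|^2\le T\Lambda^2,\ |E/T-s|\le\Lambda^2\}.$$

Let $W'$ be defined like $W$, with $2\Lambda^2$ in place of $\Lambda^2$.

**Lemma 7.** *Let $\delta=\Lambda^C\sqrt{(1+s)T}$ with $C$ large. For each $\alpha\in[\frac12,2]$ there are $\mathcal F\ge0$ and a function $0\le f\le1$, supported in $W'$ with $\|f\|_{C^2}\le T^{-C}$, such that, uniformly in $\alpha$,*

$$\mathcal F\lesssim2\rho(A_{\alpha-\delta}\setminus A_{\alpha+\delta}),\qquad \rho(|f-1_{A_\alpha}|)\lesssim2\mathcal F,\qquad \rho(|\nabla f|)\lesssim\frac{\Lambda^C\mathcal F}{\sqrt{nT}}.$$

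*Proof.* Put $A=A_\alpha$, $\varphi_0=1_A$ and $\varphi_{i+1}=1_GR\varphi_i$. Define

$$\mathcal F=\max_{i\le n}\rho(|\varphi_i-1_A|),\qquad \mathcal I=\max_{i\le n}\rho\big(|1-u/\alpha|\,|\varphi_i-1_A|\big).$$

*Step 1: the region outside $W$.* By (10) and Lemma 4, $u\ge1/4$ implies $E/T\ge s-C\Lambda$ on $G$. Hence $\varpi(A)\le T^{-C}e^{-s}$, and the set $\{u\ge1/4\}\cap(G\setminus W)$ has $\varpi$-measure and $\rho$-measure $\lesssim0$. Where $u<1/4$, we have $1_A=0$ and $|1-u/\alpha|\ge1/2$. Therefore

$$\rho(1_{G\setminus W}\varphi_i)\lesssim2\mathcal I . \tag{11}$$

*Step 2: flux balance.* Step 1 gives $1_A\le T^{-C}e^{\vartheta(E/T-s)}$. By (7), $R\varphi_i\le T^{-C}C^ne^{\vartheta(E/T-s)}$ for $i<n$. The density bound in (10) then yields

$$\varpi(1_{U\setminus G}R\varphi_i)\le T^{-C}C^ne^{-s-cn^2\Lambda^6}\lesssim0 .$$

Iterating the second part of (10) gives $\varpi(A)\lesssim\varpi(\varphi_j)$ for $j\le n$. The functions $1-u/\alpha$ and $\varphi_j-1_A$ have the same sign on $G$. Consequently,

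$$\rho\big(|1-u/\alpha|\,|\varphi_j-1_A|\big)\lesssim\rho(\varphi_j-\varphi_0)\le\sum_{i<j}(\rho P^r-\rho)(\varphi_i). \tag{12}$$

*Step 3: the error of the ansatz.* Let $\chi$ be a cutoff in the variables $|y|^2/T$ and $E/T$ that equals one on $W$ and is supported in $W'$. Since $|\nabla E|\le C|y|$, we can arrange $\sqrt T|\nabla\chi|+T|\nabla^2\chi|\le C$. Put $f_i=\chi P^{ri}1_A$ for $i\ge1$, and $f_0=f_1$.

By Lemma 6, $|f_i-\chi\varphi_i|\le e^{-\Lambda^3}$ for $i\ge1$. Errors of this size can be dropped, because $\rho(W')\le T^{-C}e^{-s+2\Lambda^2}$.

Let $\delta_0$ denote a quantity of the form $\Lambda^C\sqrt{(1+s)T}$. By Lemma 4, the densities of $\rho P^r$ and $\rho$ have relative difference at most $\delta_0$ on $W'$, and at most $\delta_1=\Lambda^Cn^{5/2}T^{1/4}$ on $G$. Both $n\delta_0$ and $n\delta_1$ tend to zero like a power of $T$. With (11), we get

$$(\rho P^r-\rho)(\varphi_i-f_i)\lesssim C\delta_1\mathcal I+\delta_0\mathcal F\,1_{i=0}.$$

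Now apply Lemmas 5 and 6 to $f_i$. Terms in which a derivative hits $\chi$ are supported outside $W$ and are controlled by (11). Since $\sqrt T\,i^{-1/2}\le1/i$,

$$(\rho P^r-\rho)(f_i)\lesssim\delta_0(\mathcal F/i+\mathcal I),\qquad 1\le i\le n .$$

Insert these bounds in (12) and absorb the multiples of $\mathcal I$. Since $\sum_{i\le n}1/i\le\Lambda$, we obtain $\mathcal I\lesssim\delta\mathcal F/4$.

*Step 4: conclusion.* Outside $A_{\alpha-\delta}\setminus A_{\alpha+\delta}$, we have $|1-u/\alpha|\ge\delta/2$ on $G$. So $\mathcal F\le\rho(A_{\alpha-\delta}\setminus A_{\alpha+\delta})+2\mathcal I/\delta$, which gives the first claim. The other two hold for $f=f_n$, by (11), Lemma 6 and $\delta\sqrt n\to0$. ∎

We record two consequences, with $\Phi=\sqrt{nT}/\Lambda^C$. Restrict $\xi$ to the ball $|\xi|\le T^{-1/2}$, at a cost $e^{-c/T}$. The map $(\theta,\xi)\mapsto z^{\mathbf a_0}$ is then uniformly Lipschitz. Lemma 1(a), (C) and Lemma 7 give

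$$\min\{\rho_j(A_\alpha),\rho_j(A_\alpha^c)\}\lesssim\mathcal F/\Phi . \tag{13}$$

Suppose next that $s\ge\Lambda^3$. Given $z\in W'$, Lemma 4 shows that $L(\theta)\ge sT/2$ with probability at least $1/2$. Lemma 1(b) then gives $s\rho(f)\lesssim C\rho(f+|\nabla f|)$, and hence

$$\rho(A_\alpha)\lesssim\big(2+1/(s\Phi)\big)\mathcal F. \tag{14}$$

### A.8 Almost Invariant Laws

**Proposition 1.** *Along a sequence $T\to0$, let $\varpi$ be probability measures on $U$ with $\varpi\le(1+\epsilon)\varpi R+\iota$, where $\epsilon$ is negligible and $\iota(U)\le e^{-c_1/T}$. Put $\Delta=T^{1/35}$. Up to a negligible error in total variation, $\varpi$ has density in $[1-2\Delta,1+2\Delta]$ with respect to $\rho$.*

*Proof.* Fix $\vartheta<1/2$ as in Lemma 3, with $\vartheta E_0<c_1/2$. Let $\mathcal Z=\varpi(e^{\vartheta E/T})\ge1$. Replace $\varpi$ by $\varpi R$. This is a negligible change and preserves the assumed inequality. By that inequality and (7), we now have

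$$\varpi(e^{\vartheta E/T})\ge\mathcal Z/2,\qquad \varpi(z)\le T^{-C}\mathcal Ze^{-\vartheta E/T-c|y|^2/T}. \tag{15}$$

*Step 1: $\mathcal Z\le T^{-C}$.* There are $O(1/T)$ layers $\{s\le E/T<s+1\}$ with integer $s$. One of them has mass at least $T^2\mathcal Ze^{-\vartheta s}$. By (15), all but a negligible fraction of this mass lies in $G(\Lambda)$, so $s\le C\Lambda/\sqrt T$. Also by (15), this layer contains a subset of $G(\Lambda)$ of volume at least $T^C$ on which $\varpi(z)\ge T^3\mathcal Ze^{-\vartheta s}$.

Multiply $\varpi$ by $T^{-C_1}\mathcal Z^{-1}e^{\vartheta s-s}$, with $C_1$ so large that $u>2$ on that subset. The rescaled measure satisfies (10), and

$$T^Ce^{-s}\le\rho(A_2)\le\rho(A_1)\le T^{-C}e^{-s}. \tag{16}$$

Suppose that $s\ge C_2\Lambda$ for a large constant $C_2$. Then $A_1$ occupies less than half of each cell. Combine Lemma 7 with (13) if $s\le\Lambda^3$, and with (14) otherwise. In both cases, for $\alpha\in[1,2]$,

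$$\rho(A_{\alpha-\delta})-\rho(A_{\alpha+\delta})\ge\delta\sqrt n\,\Lambda^{-C}\rho(A_\alpha).$$

The additive errors have been absorbed using (16). Iterating over $[1,2]$ gives $\rho(A_1)/\rho(A_2)\ge\exp(\sqrt n\,\Lambda^{-C})$, which contradicts (16). Thus $s<C_2\Lambda$. The original layer has mass at most one, so $\mathcal Z\le T^{-C}$.

We return to the unscaled $\varpi$, which now satisfies (10) with $s=0$. Both $\varpi$ and $\rho$ give negligible mass to $G^c$. For $B\subset G$ and any $a>0$, splitting at $E/T=a$ gives

$$\varpi(B)\le T^{-C}\big(e^a\rho(B)+e^{-\vartheta a}\big). \tag{17}$$

*Step 2: a level with little flow.* Fix a large $p$. We claim that every subinterval of $[\frac12,2]$ of length $\Delta$ contains a level $\alpha$ with $\mathcal F\le T^p$.

Suppose not, and take a grid of spacing $2\delta$ in that subinterval. Let $M_j$ be the mass of $\rho_j$, and put

$$m_j(\alpha)=\rho_j(A_\alpha),\qquad b_j(m)=\min(m,M_j-m)+T^p .$$

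At each grid point, Lemma 7 and (13) give a cell $j$ with

$$m_j(\alpha-\delta)-m_j(\alpha+\delta)\ge c\mathcal F\ge c\Phi\,b_j(m_j(\alpha)).$$

Since $b_j$ is $1$-Lipschitz, the monotone quantity $\sum_j\int_0^{m_j(\alpha)}dm/b_j(m)$ falls by at least $c\Phi$ across each grid interval. Its total range is at most $C_p\Lambda$. Hence $\Delta\le C_p\Lambda\delta/\Phi\le C_p\Lambda^CT^{1/32}$, which is false for small $T$.

*Step 3: joining the cells.* At such a level, (13) shows that each cell lies, up to mass $T^{p-C}$, entirely in $A_\alpha$ or entirely in its complement. By Lemma 1(c), adjacent cells $\rho_j$ both have density at least $T^C$ on a common ball $B(\mathbf e\theta_0,\sqrt T)$. For large $p$ they must therefore make the same choice. By connectedness, either $\rho(A_\alpha)$ or $\rho(A_\alpha^c)$ is at most $T^{p-C}$.

For $\alpha\in[1+\Delta,1+2\Delta]$, Markov's inequality gives $\rho(A_\alpha^c)\ge\Delta/2$, so the small set is $A_\alpha$. For $\alpha\in[1-2\Delta,1-\Delta]$, we have $\varpi(A_\alpha)\ge\Delta/2$, so by (17) the small set is $A_\alpha^c$.

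Since $p$ was arbitrary, the set $\{|u-1|>2\Delta\}$ is negligible for $\rho$. By (17), it is negligible for $\varpi$ too. ∎

### A.9 Proof of Theorem 1

*Stationary laws.* A stationary $\Pi$ is also invariant for $r$ steps, so its inflow into $U$ equals its outflow. By Lemma 3, the outflow is at most $e^{-c_0/T}\Pi(U)$. Thus $\Pi(\,\cdot\mid U)$ satisfies the hypothesis of Proposition 1.

*Time averages.* We use the standard splitting construction. Fix $B=B(\mathbf e\theta_0,\sqrt T)$ with $\theta_0\in Z$. Any two points of $B$ are joined by noise of size $O(\sqrt T)$. For small $c$, the kernel

$$\hat R(z,\cdot)=R(z,\cdot)-c1_B(z)\,\mathrm{Unif}_B$$

therefore lies between $R/2$ and $R$. It describes the chain until it exits $U$ or regenerates from $\mathrm{Unif}_B$. Its mean lifetime is finite for each $T$. We claim that it is at most $T^{-C}$ from every point of $U$.

Suppose not. Divide $U$ into polynomially many pieces of diameter $T^2$. Since $\log R(z,z')$ is $C/T$-Lipschitz, the kernels from points of the same piece agree within a factor of two. Along some sequence $T\to0$, one piece is visited a superpolynomial number $N_0$ of times in expectation. By starting at the first visit, we may take the starting point $z$ in this piece.

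Put $\varpi=\sum_{j\ge1}\hat R^j(z,\cdot)$. Then $\varpi=\hat R(z,\cdot)+\varpi\hat R$ and $\hat R(z,\cdot)\le4\varpi/N_0$. After normalization, $\varpi$ satisfies the hypothesis of Proposition 1. But $\varpi(B)\le1/c$ and $\varpi(U)\ge N_0-1$. This contradicts $\rho(B)\ge T^C$ and proves the claim.

After regeneration, the law of the chain does not depend on its start. Averages over $N$ blocks of $r$ steps from any two initial laws on $U$ thus differ by at most $T^{-C}/N+CNe^{-c_0/T}$ in total variation.

As the second initial law, take the normalized average of $R^j(z,\cdot)$ over $j<e^{c_0/(2T)}$. It satisfies the hypothesis of Proposition 1 and changes by $O(e^{-c_0/(2T)})$ per block. For $N$ in the stated range, the time average is within $T^2$ of this law. To cover all residues of $t$ modulo $r$, choose $U'$ so that the first $r$ steps stay in $U$ except with probability $e^{-c/T}$.

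*The law of $w$.* In both cases, the law of the state is within $3\Delta$ of $\rho$. Under $\rho$,

$$w=\theta+\hat a_0(K)g+\mathcal N\big(0,\,T\mathbf c^{\rm T}\Omega_{\mathbf a_0}(K)\mathbf c\big). \tag{18}$$

Since $|g|^2\le CL$ and $\pi_T(L>cT\Lambda^2)$ is negligible, this gives the coupling.

Now repeat (6) and the first part of Lemma 4 for (18). The matrix $\Sigma$ is replaced by the scalar $h/k$, whose inverse is $k-k^2\beta/h$. This yields the density (4), with relative error $O(\sqrt T\Lambda^C)$ on $\{L\le T\Lambda^2\}$. As for $E$, the bracket in (4) is at least $cL$. Both laws therefore give negligible mass to the complement. The total error is below $T^{1/40}$ for small $T$. ∎

### A.10 Proof of Corollary 3

By Proposition 1 and the $T^2$ bound above, it suffices to compute under $\rho$. Expand $L(w)$ in (18) to second order around $\theta$. The cubic term has mean $o(T)$. For smooth $f$, (5) gives $\mathbb E[g^{\rm T}f(K)g]=T\,\mathbb E\,\mathrm{Tr}[Kf(K)]+o(T)$. Hence

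$$\mathbb EL(w)-\mathbb EL(\theta)=\frac T2\,\mathbb E\,\mathrm{Tr}\big[K(2\hat a_0+K\hat a_0^2+\mathbf c^{\rm T}\Omega_{\mathbf a_0}\mathbf c)\big]+o(T).$$

The matrix inside the trace is $K\beta(K)=h(K)-I$. ∎
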